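# The approximation threshold of Minimum labeled spanning arborescence with at most r arcs per color

Claude

*Autonomous unpublished manuscript*

**Résumé.** Dans un graphe orienté dont les arcs sont coloriés, on cherche une arborescence couvrante de racine donnée qui utilise peu de couleurs. Si aucune couleur ne figure sur plus de $r\ge2$ arcs, un algorithme polynomial randomisé atteint en espérance le rapport $O(\sqrt r\,\log^{3/2}r)$. Pour tout $\varepsilon>0$ et tout $r$ assez grand, obtenir le rapport $r^{1/2-\varepsilon}$ est **NP-difficile**.

**Abstract.** Given a rooted digraph with colored arcs, we look for a spanning arborescence with as few colors as possible. When no color is carried by more than $r\ge 2$ arcs, we give a randomized polynomial algorithm with expected ratio $O(\sqrt r\,\log^{3/2}r)$. It applies to all digraphs, including those whose arcs have lists of allowed colors. Conversely, for every $\varepsilon>0$ and all large enough $r$, the ratio $r^{1/2-\varepsilon}$ is **NP-hard** to achieve, even in simple bipartite digraphs of maximum degree three. So, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the approximation threshold is $r^{1/2+o(1)}$, whereas it is about $\ln r$ in undirected graphs. The same bounds hold for strongly connected spanning subgraphs.

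**Keywords:** Spanning arborescence; Labeled optimization; Approximation; Randomized rounding; Inapproximability.

## 1 Introduction

The *Minimum Labeled Spanning Tree* problem ($MinLST$) asks for a spanning tree of an edge-colored graph with the fewest colors. Chang and Leu [3] introduced it, and logarithmic ratios were obtained by Krumke and Wirth [10] and by Wan *et al.* [15]. Monnot [12] studied the restriction $MinLST_r$, where every color class has at most $r$ edges. He obtained the ratio $(r+1)/2$ by local search and proved **APX-completeness** for $r\ge3$. Brüggemann *et al.* [2] then solved the case $r=2$. Xiong *et al.* [16] showed that the greedy ratio is the harmonic number $H_r$, and Hassin *et al.* [9] lowered it to $H_r-1/6$. In view of Trevisan's bound for set cover [14], the threshold of $MinLST_r$ is $(1+o(1))\ln r$.

Here we ask how the color frequency governs approximability once the edges are oriented. In the *Minimum Labeled Spanning Arborescence* problem ($MinLSA$), we are given a digraph with colored arcs and a root. We want a spanning arborescence, directed away from the root, with the fewest colors. The restriction to at most $r$ arcs per color is written $MinLSA_r$. We allow parallel arcs, which covers the list version considered in [12].

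The logarithmic bounds rest on the submodularity of the rank of a set of colors, and this is lost in digraphs: a color may be useless until many others have been chosen. Any arborescence is an $r$-approximation. If there are only $O(n)$ arcs, where $n$ is the number of vertices, the ratio $O(\sqrt r)$ is easy: buy every color that appears at least $\sqrt r$ times, and complete with as few arcs as possible. This argument fails for dense digraphs and for long lists, and we know of no earlier ratio $o(r)$ in general. The nearest results that we know are the $O(\sqrt n)$-approximation for labeled paths in undirected graphs and the hardness results for labeled paths in [9].

We first show that $MinLSA_r$ has a randomized $O(\sqrt r\log^{3/2}r)$-approximation. Without any bound on the color classes, the same algorithm has ratio $O(\sqrt n\log^{3/2}n)$. We then show that the exponent $1/2$ of $r$ cannot be lowered unless $\mathbf{NP}\subseteq\mathbf{BPP}$, even when the maximum degree is three.

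The algorithm samples colors according to a linear program and completes the sample at minimum cost. Its analysis has two parts. The first shows that a sample nearly supports any fixed flow, although all arcs of a color are drawn together. The second passes from flows to arborescences, with a loss that does not depend on $n$. It does so by taking the dual of the arborescence problem for the *expected* distances, so that the dual does not depend on the last sample.

The first part borrows two ideas. The heat kernel and entropy argument of Lemma 2.3 adapts the method by which Gurel-Gurevich *et al.* [7] sharpened the localization theorem of Schild *et al.* [13]. The addition of one color at a time is in the spirit of Clarkson's sampling lemma [4]. A related phenomenon, where whole matchings behave almost like single edges, was found for spanners by Haeupler *et al.* [8].

## 2 Approximation results

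An instance is a triple $I=(G,\rho,L)$. Here $G=(V,E)$ is a loopless digraph on $n\ge2$ vertices, all reachable from the root $\rho$, and $L:E\to\{1,\dots,q\}$. We put $E_i=L^{-1}(i)$ and write $OPT$ for the optimum.

Let $p\ge2$ be an integer such that the arcs of any one color meet at most $p$ vertices. We can always take $p=\min\{2r,n\}$. The arcs of an arborescence or of a simple path have distinct heads, so at most $p$ of them share a color. In particular,
$$OPT\ge (n-1)/p. \tag{2.1}$$

For a set $X$ of colors, let $c_X(e)=0$ if $L(e)\in X$ and $c_X(e)=1$ otherwise. For a function $\varphi$ on the vertices and an arc $e=(u,v)$, let $\nabla\varphi(e)=\varphi(v)-\varphi(u)$.

We say that $x\in\mathbb R_+^q$ *dominates* $y\in\mathbb R_+^E$ if, for every color $i$ and vertex $v$, the arcs of $E_i$ entering or leaving $v$ have total $y$-value at most $2x_i$. Consider the linear program
$$\min\Big\{\sum_i x_i\ :\ x\ge 0,\ \text{and for each } z\ne\rho \text{ there is a unit } \rho\text{–}z \text{ flow } f^z \text{ dominated by } x\Big\}. \tag{2.2}$$
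It has polynomial size. The colors and the paths of an optimal arborescence form a feasible solution, so its value is at most $OPT$.

**[LP-SAMPLE]**

**Input:** An instance $I=(G,\rho,L)$;
**Output:** A spanning arborescence $T$ rooted at $\rho$;

1. Compute an optimal solution $x,(f^z)$ of (2.2), and set $t=\max\{2,\lceil\sqrt p\,(\ln p)^{3/2}\rceil\}$;
2. Put each color $i$ in $X$ independently with probability $\min\{1,2tx_i\}$;
3. Return an arborescence $T$ of minimum $c_X$-cost, found by Edmonds' algorithm [5].

**Theorem 2.1** *[LP-SAMPLE] runs in polynomial time, and the expected number of colors of $T$ is $O(\sqrt p\,\log^{3/2}p)\cdot OPT$. Hence its expected ratio is $O(\sqrt r\log^{3/2}r)$ for $MinLSA_r$ with $r\ge2$, and $O(\sqrt n\log^{3/2}n)$ for $MinLSA$.*

The proof needs five lemmas. From now on $x$, $(f^z)$ and $t$ are fixed. Colors with $x_i=0$ carry no weight in any dominated vector, and we omit them from all sums.

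Give each color $i$ an independent exponential clock of rate $x_i$, and let $X(\tau)$ be the set of colors whose clock has rung by time $\tau$. For a function $F$ of a set of colors, put
$$\Gamma F(X)=\sum_i x_i\big(F(X)-F(X\cup\{i\})\big).$$
Then $\frac{d}{d\tau}\mathbb E F(X(\tau))=-\mathbb E\,\Gamma F(X(\tau))$.

**Lemma 2.2** *Let $F$ be nonincreasing under inclusion, and let $\eta\ge0$ and $\beta>0$. If $F\le\eta+\sqrt{\beta\,\Gamma F}$ everywhere, then $\mathbb EF(X(\tau))\le\eta+\beta/\tau$ for all $\tau>0$.*

**Proof:** The function $\mu(\tau)=\mathbb EF(X(\tau))$ is nonincreasing, and Jensen's inequality gives $\mu\le\eta+\sqrt{-\beta\mu'}$. So $1/(\mu-\eta)$ has derivative at least $1/\beta$ as long as $\mu>\eta$. □

The next inequality controls all the arcs of a color at once. When every color has a single arc, it follows from Foster's theorem on effective resistances.

**Lemma 2.3** *Let $W\subseteq V$, and let $y$ be dominated by $x$ and supported on arcs with both ends in $W$. For a map $\zeta$ from $W$ to a Euclidean space, put $\mathcal E(\zeta)=\sum_e y_e\|\nabla\zeta(e)\|^2$. For any such maps $\zeta_i$, one for each color,*
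$$\Big(\sum_i\sum_{e\in E_i}y_e\|\nabla\zeta_i(e)\|\Big)^2\le 4|W|\ln(p+1)\sum_i x_i\,\mathcal E(\zeta_i). \tag{2.3}$$

**Proof:** Forget the orientations, and let $M$ be the Laplacian on $W$ with edge weights $y$. Put $H_s=e^{-sM}$. This matrix is symmetric, and each column $h_{s,w}=H_s(\cdot,w)$ is a probability vector.

As $s\to\infty$, the map $H_{2s}\zeta$ converges to a map that is constant on each component of the support of $y$. Its derivative is $-2H_sMH_s\zeta$. So for $y_e>0$,
$$\nabla\zeta(e)=2\int_0^\infty\sum_{w\in W}\nabla h_{s,w}(e)\,(MH_s\zeta)(w)\,ds.$$
Diagonalizing $M$ gives $\int_0^\infty\sum_w\|(MH_s\zeta)(w)\|^2ds=\mathcal E(\zeta)/2$.

Let $a_i(h)=\sum_{e\in E_i}y_e|\nabla h(e)|$. Apply the triangle inequality, and then the Cauchy–Schwarz inequality over $(i,s,w)$. The left side of (2.3) is thus at most
$$2\Big(\sum_{w\in W}\int_0^\infty\sum_i\frac{a_i(h_{s,w})^2}{x_i}\,ds\Big)\sum_i x_i\,\mathcal E(\zeta_i). \tag{2.4}$$

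Fix $w$, and write $h=h_{s,w}$ and $\tilde h=h+1/p$. The arcs of $E_i$ meet at most $p$ vertices, on which $\tilde h$ sums to at most 2. By domination,
$$\sum_{e=(u,v)\in E_i}y_e\big(\tilde h(u)+\tilde h(v)\big)\le4x_i.$$
For $a,b>0$ we have $(a-b)^2/(a+b)\le\frac12(a-b)(\ln a-\ln b)$. Another use of Cauchy–Schwarz therefore gives
$$\sum_i\frac{a_i(h)^2}{x_i}\le2\sum_e y_e\,\nabla\tilde h(e)\,\nabla(\ln\tilde h)(e)=-2\frac{d}{ds}\sum_{v\in W}\psi(h(v)),$$
where $\psi(a)=(a+\frac1p)\ln(a+\frac1p)-\frac1p\ln\frac1p$.

The function $\psi$ is convex and $\psi(0)=0$, so $a\psi'(0)\le\psi(a)\le a\psi'(1)$ on $[0,1]$. Hence $\sum_v\psi(h(v))$ stays in an interval of length $\psi'(1)-\psi'(0)=\ln(p+1)$. Each integral in (2.4) is then at most $2\ln(p+1)$, which proves (2.3). □

We now put
$$\ell=\lceil\log_2t\rceil,\qquad \gamma=\frac{1008\,\ell\,\ln(p+1)}{t}.$$
By duality, the quantity $K(X)$ below is the least $c_X$-cost of a flow that lives on the support of $y$ and has the same excess as $y$ at every vertex.

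**Lemma 2.4** *Let $W\neq\emptyset$ and $y$ be as in Lemma 2.3, with $\sum_e y_e\le|W|$. Let $\Phi(X)$ be the set of functions $\varphi:W\to\mathbb R$ such that $\nabla\varphi(e)\le c_X(e)$ whenever $y_e>0$. Put $K(X)=\sup_{\varphi\in\Phi(X)}\sum_e y_e\nabla\varphi(e)$. Then*
$$\mathbb E\,K(X(t))\le\gamma|W|.$$

**Proof:** Only arcs with $y_e>0$ are considered. Write $g^+=\max\{g,0\}$ and define
$$\omega(g)=g-\tfrac12(g^+)^2,\qquad J(X)=\max_{\varphi\in\Phi(X)}\sum_e y_e\,\omega(\nabla\varphi(e)).$$
We have $\omega(g)\le\min\{g,1/2\}$, so the feasible vectors $\nabla\varphi$ of nonnegative value form a compact set, which contains $0$. Thus the maximum exists and $J\ge0$. Both $J$ and $K$ are nonincreasing under inclusion.

Fix $X$ and a maximizer $\varphi$. Put $g=\nabla\varphi$ and $A=\sum_e y_eg_e^+$. Since $\omega'(g)=1-g^+$, optimality gives
$$\sum_e y_e(1-g_e^+)(g'_e-g_e)\le0\quad\text{for all } g'=\nabla\varphi' \text{ with } \varphi'\in\Phi(X). \tag{2.5}$$
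Now $g'_e\le1$ and $(1-g_e^+)g_e\le g_e^+$, so (2.5) implies $\sum_e y_eg'_e\le2A$. We obtain
$$K(X)\le2A,\qquad J(X)\le A. \tag{2.6}$$

We next bound $A$ in terms of $\Gamma J(X)$. For each color $i$, let $\varphi_i$ be a maximizer for $X\cup\{i\}$. Put $g^i=\nabla\varphi_i$ and
$$B^i_e=\omega(g_e)+\omega'(g_e)(g^i_e-g_e)-\omega(g^i_e).$$
By concavity, $B_e^i\ge0$. Since $\varphi_i\in\Phi(X)$, inequality (2.5) gives
$$J(X)-J(X\cup\{i\})\ge\sum_e y_eB^i_e. \tag{2.7}$$
Suppose that $g_e>0$. If $g^i_e\ge0$, then $B^i_e=\frac12(g^i_e-g_e)^2$. If $g^i_e<0$, then $B^i_e=\frac12g_e^2-g_eg^i_e$. In both cases,
$$B^i_e\ge\tfrac12\min\{|g^i_e-g_e|,\,g_e\}^2. \tag{2.8}$$

Fix $j\in\{1,\dots,\ell\}$ and put $s=2^{-j}$. Let $F_j=\{e:s<g_e\le2s\}$ and $A_j=\sum_{e\in F_j}y_eg_e$. Write $\delta_i=\varphi_i-\varphi$. The Gaussian kernel is positive semidefinite, so there are vectors $\zeta_i(v)$ with
$$\langle\zeta_i(u),\zeta_i(v)\rangle=s^2\exp\Big(-\frac{(\delta_i(u)-\delta_i(v))^2}{2s^2}\Big).$$
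They satisfy
$$\|\nabla\zeta_i(e)\|^2=2s^2\Big(1-\exp\Big(-\frac{(g^i_e-g_e)^2}{2s^2}\Big)\Big).$$
This has two consequences.

- For $e\in F_j$, we have $\|\nabla\zeta_i(e)\|^2\le\min\{(g_e^i-g_e)^2,2s^2\}\le4B^i_e$, by (2.8).
- For $e\in F_j\cap E_i$, we have $g^i_e\le0$, hence $|g^i_e-g_e|>s$. So $\|\nabla\zeta_i(e)\|^2\ge2(1-\exp(-1/2))s^2\ge g_e^2/9$.

Lemma 2.3, applied to the restriction of $y$ to $F_j$, now yields
$$A_j^2\le144\,|W|\ln(p+1)\sum_i x_i\sum_{e\in F_j}y_eB^i_e.$$

Put $\eta=|W|/t$ and $\beta=144\,\ell\,|W|\ln(p+1)$. The arcs outside $F_1\cup\dots\cup F_\ell$ have $g_e\le1/t$, so they contribute at most $\eta$ to $A$. Summing over $j$, and using Cauchy–Schwarz and (2.7), we get
$$A\le\eta+\sqrt{\beta\,\Gamma J(X)}. \tag{2.9}$$

Let $\mu(\tau)=\mathbb EJ(X(\tau))$. By (2.6), (2.9) and Lemma 2.2, we have $\mu(t/2)\le\eta+2\beta/t\le3\beta/t$. As $\mu(t)\ge0$, some $\tau\in[t/2,t]$ satisfies $-\mu'(\tau)\le6\beta/t^2$. Using (2.6) and (2.9) once more, with Jensen's inequality,
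$$\mathbb EK(X(t))\le\mathbb EK(X(\tau))\le2\eta+2\sqrt6\,\beta/t\le7\beta/t=\gamma|W|.\qquad\square$$

Let $d^W_X(a,b)$ denote the $c_X$-distance from $a$ to $b$ in the subgraph induced by $W$.

**Lemma 2.5** *Let $P$ be a random simple directed path inside $W$, possibly without arcs, such that $x$ dominates the vector $y_e=\Pr[e\in P]$. Let $W_{in}$ and $W_{out}$ be the sets of its possible first and last vertices. Let $X$ be distributed as $X(t)$ and independent of $P$.*

1. *If $W_{out}=\{z\}$, then $\mathbb E\,d^W_X(a,z)\le\gamma|W|$, where $a$ is the first vertex of $P$.*
2. *In all cases, $\mathbb E\min_{a\in W_{in},\,b\in W_{out}}d^W_X(a,b)\le\gamma|W|$.*

**Proof:** We have $\sum_e y_e\le|W|$. For any $\varphi$, the sum $\sum_e y_e\nabla\varphi(e)$ is the expected increase of $\varphi$ from the first vertex of $P$ to the last.

Take $\varphi=-d^W_X(\cdot,z)$ for item 1, and $\varphi=\min_{a\in W_{in}}d^W_X(a,\cdot)$ for item 2. These functions are finite on every vertex that $P$ can visit, and we set them to 0 on the other vertices. Both belong to $\Phi(X)$, so Lemma 2.4 applies. □

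The last lemma will bound the number of disjoint cuts that a sample misses. For $z\ne\rho$, let $R_z(X)$ be the set of vertices from which $z$ can be reached along arcs with colors in $X$; it contains $z$. Put $\nu_z(X)=0$ if $\rho\in R_z(X)$, and $\nu_z(X)=1/|R_z(X)|$ otherwise.

**Lemma 2.6** *For every $z\ne\rho$, we have $\mathbb E\,\nu_z(X(t))\le4/t$.*

**Proof:** Let $R=R_z(X)$ and suppose that $\rho\notin R$. Let $k_i$ be the minimum of $|R|$ and the number of distinct tails of the arcs of $E_i$ that enter $R$.

Domination, applied at the heads and at the tails, shows that these arcs carry at most $2x_ik_i$ units of $f^z$. At least one unit enters $R$, so $\sum_i x_ik_i\ge1/2$.

Adding color $i$ enlarges $R$ by at least $k_i$ vertices. Hence it lowers $\nu_z$ by at least
$$\frac1{|R|}-\frac1{|R|+k_i}\ge\frac{k_i}{2|R|^2}.$$
Thus $\Gamma\nu_z\ge\nu_z^2/4$, and this also holds when $\rho\in R$. Apply Lemma 2.2 with $\eta=0$ and $\beta=4$. □

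**Proof of Theorem 2.1:** The running time is clearly polynomial. The arborescence $T$ has at most $|X|+c_X(T)$ colors, and $\mathbb E|X|\le2t\cdot OPT$. It remains to bound $\mathbb E\,c_X(T)$.

Let $X_1$ and $X_2$ be independent copies of $X(t)$. Their union contains color $i$ with probability $1-e^{-2tx_i}\le\min\{1,2tx_i\}$. The minimum cost can only decrease when colors are added, so we may assume that $X=X_1\cup X_2$.

Fix $X_1$. Whenever $b$ is reachable from $a$ in $G$, define
$$\bar d(a,b)=\mathbb E_{X_2}\,d^V_{X_1\cup X_2}(a,b).$$
This function satisfies the triangle inequality. It is at most 1 on the arcs of $G$, and it is 0 on those with a color in $X_1$. Moreover, $\bar d(a,b)\le\mathbb E\,d^W_{X_2}(a,b)$ for every $W$ containing $a$ and $b$.

Consider the digraph whose arcs are all these pairs with $a\ne b$, and let $\bar T$ be an arborescence of minimum $\bar d$-cost in it. For any $X_2$, replacing each arc of $\bar T$ by a shortest path gives a subgraph of $G$ in which $\rho$ reaches every vertex. Hence $\mathbb E_{X_2}\,c_X(T)\le\bar d(\bar T)$.

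By the theorem of Edmonds and Fulkerson [5, 6], there are a laminar family $\mathcal L$ of nonempty subsets of $V\setminus\{\rho\}$ and weights $\lambda_S>0$ such that
$$\sum_{S\in\mathcal L}\lambda_S=\bar d(\bar T),\qquad\sum_{S\in\mathcal L:\ a\notin S,\ b\in S}\lambda_S\le\bar d(a,b)\ \text{ for all the pairs }(a,b). \tag{2.10}$$
This family depends on $X_1$ but not on $X_2$. We bound its weight through three claims.

**Claim 1.** *The number of sets in any pairwise disjoint subfamily of $\mathcal L$ is at most $\kappa=\sum_{z\ne\rho}\nu_z(X_1)$.*

By (2.10), no arc with a color in $X_1$ enters a set $S\in\mathcal L$. So $R_z(X_1)\subseteq S$ for all $z\in S$, and $\sum_{z\in S}\nu_z(X_1)\ge1$. This proves the claim.

For the next two claims, let $\mathcal C\subseteq\mathcal L$ be a chain of total weight $\lambda(\mathcal C)$, with smallest set $S^-$ and largest set $S^+$. By (2.10), we have $\lambda(\mathcal C)\le\bar d(a,b)$ whenever $a\notin S^+$, $b\in S^-$, and $b$ is reachable from $a$.

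Choose $z\in S^-$. A path decomposition of $f^z$ gives a random simple $\rho$–$z$ path $P_0$ with $\Pr[e\in P_0]\le f^z_e$. Any rule that selects a subpath of $P_0$ thus gives arc probabilities dominated by $x$.

**Claim 2.** *We have $\lambda(\mathcal C)\le1+\gamma|S^+|$.*

Let $a$ be the last vertex of $P_0$ outside $S^+$, and let $a'$ be its successor. The subpath from $a'$ to $z$ lies in $S^+$. For every outcome of $P_0$,
$$\lambda(\mathcal C)\le\bar d(a,z)\le1+\mathbb E_{X_2}\,d^{S^+}_{X_2}(a',z).$$
Average over $P_0$ and apply item 1 of Lemma 2.5.

Let $Q$ be the least power of two such that $Q\ge(pt)^3$.

**Claim 3.** *If $W=S^+\setminus S^-$ has at most $Q$ vertices, then $\lambda(\mathcal C)\le3\gamma Q$.*

If some arc of $G$ goes from outside $S^+$ into $S^-$, then $\lambda(\mathcal C)\le1$ and we are done. Otherwise, let $b$ be the first vertex of $P_0$ in $S^-$, and let $a$ be the last vertex before $b$ that lies outside $S^+$. The part $P$ of $P_0$ strictly between $a$ and $b$ is nonempty and lies in $W$. Define $W_{in}$ and $W_{out}$ from $P$ as in Lemma 2.5.

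Take any $a'\in W_{in}$ and $b'\in W_{out}$ such that $Z=d^W_{X_2}(a',b')$ is finite; finiteness does not depend on $X_2$. Some arc comes to $a'$ from outside $S^+$, and some arc goes from $b'$ into $S^-$. Hence
$$\mathbb EZ\ge\lambda(\mathcal C)-2. \tag{2.11}$$

We use the following concentration inequality [1, Theorem 6.7, applied to $-Z$]. Let $Z$ be a function of independent variables, and let $\Delta_i$ be the largest increase of $Z$ that can be obtained by changing only the $i$-th variable. If $\sum_i\Delta_i^2\le v$ always holds, then $\Pr[Z<\mathbb EZ-\xi]\le\exp(-\xi^2/(2v))$ for $\xi>0$.

Our variables are the indicators of $i\in X_2$. Fix a shortest simple path from $a'$ to $b'$ in $W$. Then $\Delta_i$ is at most the number of its arcs of color $i$. Each of these numbers is at most $p$ and their sum is at most $Q$, so we can take $v=pQ$.

Let $\xi=\sqrt{2pQ\ln(2Q^2)}$. There are at most $Q^2$ pairs $(a',b')$. By (2.11) and the union bound, with probability at least $1/2$ all their distances are at least $\lambda(\mathcal C)-2-\xi$. Item 2 of Lemma 2.5 then gives
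$$\lambda(\mathcal C)\le2+\xi+2\gamma Q.$$
Since $pt\ge4$ and $Q<2(pt)^3$, we have $\ln(2Q^2)\le3pt$, and therefore $\xi\le2Q/t$. So $2+\xi\le3Q/t\le\gamma Q$, which proves the claim.

We now add up the weights, starting with the sets of size less than $Q$. For $0\le j<\log_2Q$, consider the class of sets $S\in\mathcal L$ with $2^j\le|S|<2^{j+1}$. No member of the class contains two disjoint members. So the class splits into chains whose largest sets are pairwise disjoint. By Claims 1 and 2, its weight is at most $\kappa+\gamma n$.

The sets of size at least $Q$ form a forest under inclusion. It has at most $n/Q$ leaves, and hence at most $n/Q$ nodes with two or more children. Separate each such node from its children. This leaves at most $2n/Q$ chains, and their differences $S^+\setminus S^-$ are pairwise disjoint.

Split each of these chains according to the value of $\lfloor|S\setminus S^-|/Q\rfloor$. We obtain at most $3n/Q$ chains, each of which satisfies the hypothesis of Claim 3. Their total weight is at most $9\gamma n$.

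By Lemma 2.6, $\mathbb E\kappa\le4n/t\le\gamma n$. Averaging over $X_1$, we conclude that
$$\mathbb E\,c_X(T)\le(2\log_2Q+9)\,\gamma n=O\Big(\frac{n\log^3p}{t}\Big). \tag{2.12}$$
By (2.1) we have $n\le2p\cdot OPT$. The expected number of colors is thus $O(t+p\log^3p/t)\cdot OPT$, and the choice of $t$ gives the result. □

Let $MinLSC$ be the problem of finding a strongly connected spanning subgraph with the fewest colors in a strongly connected digraph. Let $MinLSC_r$ be its restriction to at most $r$ arcs per color.

**Corollary 2.7** *There is a randomized polynomial algorithm with expected ratio $O(\sqrt r\log^{3/2}r)$ for $MinLSC_r$ with $r\ge2$, and $O(\sqrt n\log^{3/2}n)$ for $MinLSC$.*

**Proof:** Fix any root. A spanning subgraph is strongly connected exactly when it contains one arborescence directed away from the root and one directed towards it. Run [LP-SAMPLE] on $G$ and on its reverse, and take the union of the two outputs. □

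## 3 Inapproximation results

We reduce from *projection games*. Such a game consists of a bipartite graph, alphabets $\Sigma$ and $\Sigma'$ for the left and right vertices, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The value of the game is the largest fraction of edges that one labeling satisfies.

Minzer and Zheng [11] proved the following. For every $\varepsilon>0$, every large enough power of two $k$, and every $\delta>0$, it is **NP-hard** to distinguish games of value at least $1-\delta$ from games of value at most $k^{\varepsilon-1}$, even when $|\Sigma|+|\Sigma'|\le k$.

Encoding constraints by parallel tracks placed in series is a familiar device for labeled paths (see [9]). What matters here is the number of vertices, since an arborescence must also reach the tracks that it does not use. Below, the degree of a vertex counts both entering and leaving arcs.

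**Proposition 3.1** *For every $\varepsilon>0$ and all large enough $r$, it is **NP-hard** to approximate $MinLSA_r$ or $MinLSC_r$ within $r^{1/2-\varepsilon}$, even in simple bipartite digraphs of maximum degree three.*

**Proof:** We may assume that $\varepsilon<1/2$. Let $k$ be the largest power of two with $k^2\le r$. Take a game as above with $\delta=1/(2k)$.

A *test* is a $k$-tuple $\theta=(e_1,\dots,e_k)$ of edges of the game with a common left end. To draw a random test, choose a left vertex with probability proportional to its degree, and then choose $k$ independent uniform edges at that vertex. Each $e_j$ is then a uniform edge of the game.

The number $N_0$ of tests is polynomial, because $k$ is a constant. Form a list $\Theta$ with $\lfloor2N_0\Pr[\theta]\rfloor$ copies of each test $\theta$, and treat the copies as distinct. Its length $N$ is at least $N_0$. So the average of any nonnegative function over $\Theta$ is at most twice its expectation on a random test.

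A *slot* is a pair $(\theta,j)$ with $\theta\in\Theta$ and $1\le j\le k$. It belongs to the right end of $e_j$. Let $b_1,\dots,b_h$ be the right vertices that own at least one slot.

We build an acyclic digraph $G_0$ from vertices $s_0,\dots,s_h$. For each $i\le h$ and each $\sigma'\in\Sigma'$, we join $s_{i-1}$ to $s_i$ by a *track* with new inner vertices. The track has one step for each slot of $b_i$. The step of slot $(\theta,j)$ is a bundle of parallel arcs, namely:

- one arc of color $(\theta,\sigma)$ for each $\sigma\in\Sigma$ with $\pi_{e_j}(\sigma)=\sigma'$;
- one arc whose color is used nowhere else.

Each color $(\theta,\sigma)$ appears exactly $k$ times. Each slot creates $|\Sigma|+|\Sigma'|\le k$ arcs, so $G_0$ has $m\le k^2N$ arcs. An $s_0$–$s_h$ path follows one track for each $b_i$, and so it defines labels for these right vertices.

Suppose that the value of the game is at least $1-\delta$, and take an optimal labeling. A random test has at most $1/2$ unsatisfied edges in expectation, so at most $N$ slots are unsatisfied. Follow the tracks given by the labeling. On a satisfied slot of $\theta$, use the color $(\theta,\sigma)$, where $\sigma$ is the label of the left vertex of $\theta$. On an unsatisfied slot, use the private color. This gives
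$$\text{an } s_0\text{–}s_h \text{ path with at most } 2N \text{ colors.} \tag{3.1}$$

Suppose now that the value is at most $k^{\varepsilon-1}$. Fix an $s_0$–$s_h$ path, and extend its labels arbitrarily to all right vertices. For a test $\theta$, let $\alpha(\theta)$ be the largest number of indices $j$ such that one common left label satisfies $e_j$. For a left vertex $a$, let $v_a$ be the largest fraction of its edges that one label of $a$ satisfies.

If $a$ is the left vertex of a random test, then $\mathbb Ev_a\le k^{\varepsilon-1}$. Summing over the left labels, we also have
$$\mathbb E\big[2^{\alpha(\theta)}\mid a\big]\le k(1+v_a)^k\le k\,4^{kv_a}.$$
By Jensen's inequality, $\mathbb E\,\alpha(\theta)\le\log_2k+2k^\varepsilon\le3k^\varepsilon$ for large $k$. So the average of $1+\alpha(\theta)$ over $\Theta$ is at most $7k^\varepsilon$.

On the $k$ slots of $\theta$, the path uses each color at most $1+\alpha(\theta)$ times, and different members of $\Theta$ share no color. By convexity,
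$$\text{every } s_0\text{–}s_h \text{ path has at least }\ \sum_{\theta\in\Theta}\frac{k}{1+\alpha(\theta)}\ge\frac{k^{1-\varepsilon}N}{7}\ \text{ colors.} \tag{3.2}$$

We turn $G_0$ into the final instance $G$ in two steps. First, for every vertex $v$, add two *return arcs* $(s_h,v)$ and $(v,s_0)$, allowing loops for the moment.

Second, replace each vertex $v$ by a directed path $\Pi_v$ made of consecutive pairs of vertices, with one pair for each arc end at $v$. A head is attached to the first vertex of its pair, and a tail to the second. All heads come before all tails. The first head is that of the return arc $(s_h,v)$ added for $v$, and the last tail is that of the return arc $(v,s_0)$ added for $v$. The root is the first vertex of $\Pi_{s_0}$.

Each new vertex is an end of at most one old arc, and every old arc goes from the second vertex of a pair to the first vertex of a different pair. An old loop goes to an earlier pair. So $G$ is simple and bipartite, with maximum degree three.

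Call the return arcs and the arcs of the paths $\Pi_v$ *auxiliary*. Since $G_0$ has at most $2m$ vertices, there are at most $4m$ return arcs and fewer than $20m$ path arcs. Color the auxiliary arcs with at most $24N$ new colors, each used at most $k^2\le r$ times.

The auxiliary arcs, together with the arcs of any $s_0$–$s_h$ path of $G_0$, form a strongly connected spanning subgraph. Indeed, from any vertex we can go to the end of its path $\Pi_v$, return to a head in $\Pi_{s_0}$, and cross to a head in $\Pi_{s_h}$. From there we reach the first vertex of every $\Pi_u$. So in case (3.1), both optima are at most $26N$.

Conversely, a solution of either problem contains a path from the root to $\Pi_{s_h}$. Stop it when it first arrives there, and keep only what follows its last visit to $\Pi_{s_0}$. This part uses no return arc, so it yields an $s_0$–$s_h$ path of $G_0$. In case (3.2), both optima are therefore at least $k^{1-\varepsilon}N/7$.

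The gap is $k^{1-\varepsilon}/182$. Since $k>\sqrt r/2$, it exceeds $r^{1/2-\varepsilon}$ for large $r$. □

Combining the two sections gives the threshold.

**Theorem 3.2** *Assume that $\mathbf{NP}\not\subseteq\mathbf{BPP}$. As $r\to\infty$, the best expected ratio of a randomized polynomial algorithm for $MinLSA_r$, and likewise for $MinLSC_r$, is $r^{1/2+o(1)}$ in each of the following classes:*

1. *digraphs with parallel arcs, or equivalently with lists of colors;*
2. *simple digraphs;*
3. *simple bipartite digraphs of maximum degree three.*

**Proof:** Theorem 2.1 and Corollary 2.7 give the upper bound in the largest class. By Markov's inequality, an algorithm with expected ratio $\alpha$ achieves the ratio $2\alpha$ with probability at least $1/2$. So Proposition 3.1 gives the lower bound in the smallest class. □

## 4 Conclusion

Orienting the edges moves the threshold for labeled spanning trees from about $\ln r$ to $r^{1/2+o(1)}$. Neither lists nor the maximum degree change this exponent. It remains to close the factor $r^{o(1)}$, to derandomize [LP-SAMPLE], and to find the best ratio for small $r$, starting with $r=2$. Arborescences are common bases of two matroids, and it would be interesting to know whether the exponent $1/2$ holds for every pair of matroids.
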